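\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Singular Functions as Proxies for Nonparametric Two-Way Fixed Effects:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Freeman and Kristensen (2026).
The theorem concerns panel data models containing an unknown function
$g(\alpha_i,\gamma_t)$ of unit and time effects, and states that finitely many
leading singular functions of $g$ are identified and injective. We first obtain
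identification from the min--max principle for matrices and a trace identity.
Next, we obtain injectivity by a single passage to the limit: if no truncation
were injective, difference quotients of $g$ would converge to a nonzero
function that is orthogonal to itself. The proof covers the uniform and the
almost-everywhere versions of the theorem, vector-valued $g$ and tied singular
values.
\end{abstract}

\section{Introduction}

We revisit the identification of fixed effects in panel data models such as
\begin{equation*}
Y_{i,t}=\theta(X_{i,t})+g(\alpha_i,\gamma_t)+\varepsilon_{i,t},
\qquad i\le N,\quad t\le T,
\end{equation*}
where neither the function $g$ nor the effects $(\alpha_i,\gamma_t)$ are known;
see \citet{FW} for the case of linear $\theta$. Suppose that a first step has
recovered the array $\{g(\alpha_i,\gamma_t)\}$. In order to smooth over similar
units and periods, one then needs finite-dimensional proxies that can be
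computed from the array and that distinguish different values of the effects.
\citet{FK}, henceforth FK, take these from the singular value decomposition
(SVD)
\begin{equation}
g(\alpha,\gamma)=\sum_{r}\sigma_r u_r(\alpha)v_r(\gamma).  \label{eq:svd}
\end{equation}
Their main result, Theorem~3, says that the first $R$ singular functions on
each side have both properties once $R$ is large. We prove that theorem in
full, using none of their intermediate results.

In Section~\ref{sect:ident}, we show that the singular functions are
identified. Convergence of the spectrum of a kernel matrix is a classical
subject; see, e.g., \citet{KG}. FK derive it from the theory of collectively
compact operators \citep{Anselone}. We instead check that the sampled singular
functions nearly solve the singular vector equations of the array, and that
they exhaust its squared norm, which leaves no room for further singular
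values.

In Section~\ref{sect:inj}, we turn to injectivity. If every truncation
conflated two points, the corresponding difference quotients of $g$ would have
a nonzero limit point $w$ orthogonal to all the $v_r$. Then $w$ would be
orthogonal to every $g(\alpha,\cdot)$, hence to the quotients, and hence to
itself. Taking limits of secant directions is an old device. It appears in the
textbook proof that embeddings form an open set \citep[Chapter~2]{Hirsch}, and
secants underlie Whitney's projection argument and its use in dimension
reduction \citep{BK}. The closest general results are those of \citet{AS} and
\citet{AAS} on inverse problems with finitely many measurements, and
\citet{Bates} studies the same question for Laplace eigenfunctions. Our
contribution is the economy of the proof, which we compare with the earlier
ones in Section~\ref{sec:compare}.

The proofs are collected in Appendices~\ref{app:ident} and~\ref{app:inj}.

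\section{Identification of the singular functions}
\label{sect:ident}

Throughout, $\pi_\alpha$ and $\pi_\gamma$ are probability measures with compact
supports $\Omega_\alpha\subseteq\mathbb{R}^{d_\alpha}$ and
$\Omega_\gamma\subseteq\mathbb{R}^{d_\gamma}$, and
$g:\Omega_\alpha\times\Omega_\gamma\to\mathbb{R}^{d_G}$ is continuous. Note
that a continuous function that vanishes almost everywhere vanishes on the
whole support. FK also place bounds on the densities of the two measures, which
we do not need. We write $\|\cdot\|$ for the Euclidean norm and set
$\mathcal{H}_\alpha:=L^2(\pi_\alpha;\mathbb{R}^{d_G})$ and
$\mathcal{H}_\gamma:=L^2(\pi_\gamma;\mathbb{R}^{d_G})$.

\subsection{The SVD and its truncations}

In \eqref{eq:svd}, the sum runs over the positive singular values
$\sigma_1\ge\sigma_2\ge\cdots$ and converges in mean square under
$\pi_\alpha\otimes\pi_\gamma$. The $u_r$ are orthonormal in
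$\mathcal{H}_\alpha$, and the scalar $v_r$ are orthonormal in
$L^2(\pi_\gamma)$. We use the continuous versions, for which
\begin{equation}
\sigma_r u_r(\alpha)=\int g(\alpha,\cdot)\,v_r\,d\pi_\gamma,\qquad
\sigma_r v_r(\gamma)=\int g(\cdot,\gamma)^{\top}u_r\,d\pi_\alpha
\label{eq:coef}
\end{equation}
hold at every point. The truncations of order $R$ are
\begin{equation*}
U_R:=(u_1^{\top},\dots,u_R^{\top})^{\top},\qquad V_R:=(v_1,\dots,v_R)^{\top}.
\end{equation*}
When \eqref{eq:svd} has only $\rho<\infty$ terms, we put $\sigma_R=0$,
$U_R=U_\rho$ and $V_R=V_\rho$ for $R>\rho$.

A \emph{block} is the finite set of indices that share a given positive
singular value. A \emph{block rotation} applies, within each block, one
orthogonal matrix to both the $u_r$ and the $v_r$. It leaves \eqref{eq:svd}
unchanged, and on a block of size one it is a choice of sign. Rotations are
always applied before truncating.

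\subsection{Recovering the proxies}

The realised effects are tied to the two measures as follows.

\begin{assumption}[Empirical measures]
\label{ass:S}
As $N,T\to\infty$, the empirical distribution of $\alpha_1,\dots,\alpha_N$
has weak limit $\pi_\alpha$, and that of $\gamma_1,\dots,\gamma_T$ has weak
limit $\pi_\gamma$.
\end{assumption}

Give $(\mathbb{R}^{d_G})^N$ and $\mathbb{R}^T$ the inner products
$\langle x,x'\rangle_N:=N^{-1}\sum_i x_i^{\top}x_i'$ and
$\langle y,y'\rangle_T:=T^{-1}\sum_t y_ty_t'$. We call the associated norms
\emph{empirical}. For an $N\times T$ array $\Gamma$ with entries in
$\mathbb{R}^{d_G}$, let
$\|\Gamma\|_{NT}^2:=(NT)^{-1}\sum_{i,t}\|\Gamma_{i,t}\|^2$. The sampled versions
of $g$, $u_r$ and $v_r$ are
\begin{equation*}
\Gamma_0:=\{g(\alpha_i,\gamma_t)\}_{i,t},\qquad
\bu_r:=\{u_r(\alpha_i)\}_{i},\qquad \bv_r:=\{v_r(\gamma_t)\}_{t}.
\end{equation*}
We use the notion of identification in Appendix~B of FK. Thus $\Gamma_0$ is
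\emph{identified} if the distribution of the data determines arrays $\Gamma$
with $\|\Gamma-\Gamma_0\|_{NT}\to0$, and $\bu_r$ and $\bv_r$ are identified if
they can be approximated in the same way in the empirical norms. The proxies
$\lambda_i:=U_R(\alpha_i)$ and $f_t:=V_R(\gamma_t)$ are \emph{valid} if they are
identified and $U_R$ and $V_R$ are injective on the supports.

An array $\Gamma$ defines a linear map and its adjoint,
\begin{equation*}
(Ay)_i:=\frac1T\sum_{t}\Gamma_{i,t}\,y_t,\qquad
(A^{*}x)_t=\frac1N\sum_{i}\Gamma_{i,t}^{\top}x_i .
\end{equation*}
Let $q_1,\dots,q_T$ be eigenvectors of $A^{*}A$, orthonormal for
$\langle\cdot,\cdot\rangle_T$, with eigenvalues $s_k^2$, where
$s_1\ge\dots\ge s_T\ge0$. For $s_k>0$ put $p_k:=Aq_k/s_k$, so that
$q_k=A^{*}p_k/s_k$. Then $\sqrt{NT}\,s_k$, $p_k/\sqrt N$ and $q_k/\sqrt T$ are
the ordinary singular values and vectors of $\Gamma$, viewed as an
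$Nd_G\times T$ matrix. Taking the trace of $A^{*}A$ gives
$\sum_k s_k^2=\|\Gamma\|_{NT}^2$.

\begin{lemma}[Convergence of singular vectors]
\label{lem:ident}
Let Assumption~\ref{ass:S} hold and let $\|\Gamma-\Gamma_0\|_{NT}\to0$. Then
$s_k\to\sigma_k$ for every $k$. Moreover, for every block $B$ there are
orthogonal matrices $O=(O_{kr})_{k,r\in B}$, depending on $(N,T)$, such that
\begin{equation}
\sum_{k\in B}O_{kr}\,p_k-\bu_r\to0,\qquad
\sum_{k\in B}O_{kr}\,q_k-\bv_r\to0,\qquad r\in B,  \label{eq:vectors}
\end{equation}
in the empirical norms. If $\Gamma=\Gamma_0$, then \eqref{eq:vectors} holds
uniformly over the entries $i\le N$ and $t\le T$.
\end{lemma}

\noindent For blocks of size one, the last assertion is the uniform convergence
up to sign in Lemma~2 of FK. The proof is given in Appendix~\ref{app:ident}.

\section{Injectivity of finite truncations}
\label{sect:inj}

This section lists the remaining hypotheses, gives the one proposition on which
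injectivity rests, and then states the theorem.

\subsection{Assumptions}

The following are Assumptions~3--6 of FK, each combined with its counterpart
for $\gamma$.

\begin{assumption}[Convexity and smoothness]
\label{ass:smooth}
Both supports are convex, and the Jacobians $D_\alpha g$ and $D_\gamma g$ exist
and are continuous on $\Omega_\alpha\times\Omega_\gamma$.
\end{assumption}

\begin{assumption}[Distinct responses]
\label{ass:resp}
The maps $\alpha\mapsto g(\alpha,\cdot)$ and $\gamma\mapsto g(\cdot,\gamma)$ are
injective.
\end{assumption}

Under Assumption~\ref{ass:smooth} we may differentiate \eqref{eq:coef} under
the integral sign:
\begin{equation}
\sigma_r Du_r(\alpha)=\int D_\alpha g(\alpha,\cdot)\,v_r\,d\pi_\gamma,\qquad
\sigma_r Dv_r(\gamma)=\int u_r^{\top}D_\gamma g(\cdot,\gamma)\,d\pi_\alpha .
\label{eq:dcoef}
\end{equation}
By Bessel's inequality, the two series of continuous functions
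\begin{equation*}
M_\alpha:=\sum_r\sigma_r^2\,Du_r^{\top}Du_r,\qquad
M_\gamma:=\sum_r\sigma_r^2\,Dv_r^{\top}Dv_r
\end{equation*}
converge pointwise. They are the matrices $M_\infty$ and $N_\infty$ of FK. The
degeneracy sets $Z_\alpha:=\{\det M_\alpha=0\}$ and
$Z_\gamma:=\{\det M_\gamma=0\}$ are therefore Borel.

\begin{assumption}[Full rank almost everywhere]
\label{ass:ae}
$\pi_\alpha(Z_\alpha)=\pi_\gamma(Z_\gamma)=0$.
\end{assumption}

\begin{assumption}[Full rank everywhere]
\label{ass:rank}
There are finitely many points $\gamma_{0,j}\in\Omega_\gamma$ such that, at each
$\alpha\in\Omega_\alpha$, stacking the matrices
$D_\alpha g(\alpha,\gamma_{0,j})$ gives full column rank. The same holds with
$\alpha$ and $\gamma$ interchanged.
\end{assumption}

\subsection{Injectivity on compact sets of regular points}

Call $\alpha\in\Omega_\alpha$ \emph{regular} if there is no $\xi\neq0$ for which
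$D_\alpha g(\alpha,\cdot)\xi$ vanishes identically on $\Omega_\gamma$. Regular
points of $\Omega_\gamma$ are defined in the same way.

\begin{proposition}
\label{prop:inj}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:resp} hold, and let
$K\subseteq\Omega_\alpha$ be a compact set of regular points. Then there is an
integer $n\ge1$ such that
\begin{equation}
\|U_n(a)-U_n(b)\|\ge\|a-b\|/n\qquad\text{for all }a,b\in K.  \label{eq:lower}
\end{equation}
In particular, $U_R$ is injective on $K$ for every $R\ge n$. The same holds for
$V_n$ and $V_R$ on any compact set of regular points of $\Omega_\gamma$.
\end{proposition}

\subsection{Main result}

\begin{theorem}[Theorem 3 of FK]
\label{thm:main}
Let Assumptions~\ref{ass:S}--\ref{ass:resp} hold and let $\Gamma_0$ be
identified.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Almost-everywhere regime.)} Under
Assumption~\ref{ass:ae}, each $\delta>0$ admits a finite order $R(\delta)$ and
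compact sets $\Omega^\alpha_\delta\subseteq\Omega_\alpha\setminus Z_\alpha$ and
$\Omega^\gamma_\delta\subseteq\Omega_\gamma\setminus Z_\gamma$, each of
probability at least $1-\delta$, on which $U_R$ and $V_R$, respectively, are
injective whenever $R\ge R(\delta)$.

\item[\textup{(ii)}] \textup{(Uniform regime.)} Under
Assumption~\ref{ass:rank}, there is a finite order $R^{*}$ such that $U_R$ and
$V_R$ are injective on the whole supports whenever $R\ge R^{*}$.
\end{enumerate}
These statements remain true, with the same orders, after any block rotation.
For every $R$, the proxies $(\lambda_i,f_t)=(U_R(\alpha_i),V_R(\gamma_t))$ are
identified up to a block rotation, and so up to signs if
$\sigma_1>\dots>\sigma_{R+1}$. Hence they are valid for $R\ge R^{*}$ in case
\textup{(ii)}, and they distinguish the points of
$\Omega^\alpha_\delta\times\Omega^\gamma_\delta$ for $R\ge R(\delta)$ in case
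\textup{(i)}.
\end{theorem}

\noindent The proposition and the theorem are proved in Appendix~\ref{app:inj}.
The two regimes correspond to two choices of $K$.

\begin{remark}[Growth of $R(\delta)$]
FK add the caveat that $R(\delta)\to\infty$ as $\delta\downarrow0$. This is not
forced for every $g$, as case \textup{(ii)} shows, but it is for some. They
sketch one example in their Remark~C.3, and here is another. On $[0,1]$ with
the uniform measure, apply Gram--Schmidt to
$\phi_r(x):=\max\{x-1/(r+1),0\}^2$, $r\ge1$, to obtain $u_r$. Let
$g(\alpha,\gamma):=\sum_r\sigma_ru_r(\alpha)u_r(\gamma)$, with $\sigma_r>0$
strictly decreasing and $\sum_r\sigma_r\|u_r\|_{C^1}^2<\infty$. The $\phi_r$
separate points, and each $x>0$ has $\phi_r'(x)>0$ for some $r$, so
Assumptions~\ref{ass:smooth}--\ref{ass:ae} hold. Yet $U_R$ vanishes on
$[0,1/(R+1)]$, which forces $R(\delta)\ge1/\delta-1$.
\end{remark}

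\subsection{Comparison with earlier proofs}
\label{sec:compare}

FK reach injectivity through a chain of estimates. They prove a Parseval
identity for the full collection of singular functions (Proposition~1), justify
termwise differentiation of the SVD (Lemma~C.2), and bound the eigenvalues of
$M_\alpha$ from below (Lemma~C.3). They then separate nearby points using
Dini's theorem for matrices and a Taylor estimate (Lemma~C.4), and distant
points using Dini's theorem again (Proposition~C.1 and Theorem~C.1). None of
these steps is needed for Proposition~\ref{prop:inj}.

A second route is available from the literature on inverse problems, where
bounds of the type \eqref{eq:lower} are known for general $C^1$ maps. One first
shows by compactness that the untruncated map has a Lipschitz inverse
\citep[e.g.,][]{Bourgeois}. A further compactness argument shows that the
truncation error of its derivative tends to zero uniformly, and the mean value
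inequality combines the two bounds. See \citet[Theorems~1 and~2]{AS} for convex
$K$ and \citet[Theorems~2.1 and~2.3]{AAS} for general compact $K$. We need
neither uniform bound, because we test one limiting function against one
singular function at a time. The longer route does have the merit of giving a
criterion for the truncation order in terms of the Lipschitz constant.

For identification, FK invoke spectral approximation for collectively compact
operators to treat $\Gamma_0$, and then the perturbation bounds of Weyl and
Wedin to pass from $\Gamma_0$ to $\Gamma$. The proof of Lemma~\ref{lem:ident}
treats both arrays at once, ties included, and uses spectral theory only for
finite symmetric matrices.

\section{Conclusion}

The validity of singular-function proxies rests on two elementary facts. The
sampled singular functions account asymptotically for the whole squared norm of
the array, which identifies them. A nonzero limit of difference quotients of
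$g$ cannot be orthogonal to all singular functions, which makes finitely many
of them injective. Like the original proof, ours gives no numerical bound on
$R^{*}$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\protect\ref{lem:ident}}
\label{app:ident}

We use the min--max principle in the following form: if
$\|Ay\|_N\ge c\|y\|_T$ on a $k$-dimensional subspace of $\mathbb{R}^T$, then
$s_k\ge c$. Step~3 below is the usual residual argument for eigenvectors
\citep[cf.][]{DK}, and Step~4 is the Nystr\"om extension, which FK also use.
Both are written out in full.

\medskip
\begin{proof}
\emph{Step 1: sample averages.} Let $\phi$ be continuous on
$\Omega_\alpha\times\Omega_\gamma$. By Assumption~\ref{ass:S},
$T^{-1}\sum_t\phi(\alpha,\gamma_t)\to\int\phi(\alpha,\cdot)\,d\pi_\gamma$ for
each $\alpha$. The convergence is uniform, since these averages are
equicontinuous on the compact $\Omega_\alpha$. The same is true of averages
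over $i$, and it follows that double averages converge to double integrals.
Taking for $\phi$ the functions $u_r^{\top}u_l$, $v_rv_l$ and $\|g\|^2$, and
using $\|\Gamma-\Gamma_0\|_{NT}\to0$, we get
\begin{equation}
\langle\bu_r,\bu_l\rangle_N,\ \langle\bv_r,\bv_l\rangle_T\to\mathbf{1}\{r=l\},
\qquad \sum_k s_k^2=\|\Gamma\|_{NT}^2\to\sum_r\sigma_r^2 .  \label{eq:gram}
\end{equation}
Taking $gv_r$ and $g^{\top}u_r$, and using \eqref{eq:coef}, we get for
$\Gamma=\Gamma_0$
\begin{equation}
A\bv_r=\sigma_r\bu_r+o(1),\qquad A^{*}\bu_r=\sigma_r\bv_r+o(1),
\label{eq:approx}
\end{equation}
uniformly over the entries. For general $\Gamma$, \eqref{eq:approx} holds in
the empirical norms, because replacing $\Gamma_0$ by $\Gamma$ changes $A$ by at
most $\|\Gamma-\Gamma_0\|_{NT}$ in operator norm. The operator norm $s_1$ of
$A$ is bounded, by \eqref{eq:gram}.

\emph{Step 2: singular values.} Suppose $\sigma_k>0$, and let
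$y=\sum_{r\le k}c_r\bv_r$ with $\|c\|=1$. By \eqref{eq:gram} and
\eqref{eq:approx}, uniformly in $c$,
\begin{equation*}
\|y\|_T^2\to1,\qquad \|Ay\|_N^2\to\sum_{r\le k}\sigma_r^2c_r^2\ge\sigma_k^2 .
\end{equation*}
The min--max principle gives $\liminf s_k\ge\sigma_k$, which is also trivially
true if $\sigma_k=0$. Since this holds for every index, \eqref{eq:gram} and
Fatou's lemma give
\begin{equation*}
\limsup s_k^2=\sum_r\sigma_r^2-\liminf\sum_{r\ne k}s_r^2\le\sigma_k^2 .
\end{equation*}
Hence $s_k\to\sigma_k$ for every $k$.

\emph{Step 3: the rotation.} Let $B$ be a block with singular value $\sigma$,
and let $r\in B$. By \eqref{eq:approx},
\begin{equation*}
\sum_{k\le T}(s_k^2-\sigma^2)^2\langle q_k,\bv_r\rangle_T^2
=\|A^{*}A\bv_r-\sigma^2\bv_r\|_T^2\to0 .
\end{equation*}
The $s_k$ are ordered, and at the indices adjacent to $B$ they have limits
different from $\sigma$. So $\min_{k\notin B}|s_k^2-\sigma^2|$ is eventually
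bounded away from zero, and therefore
\begin{equation*}
\bv_r=\sum_{k\in B}C_{kr}\,q_k+o(1),\qquad C_{kr}:=\langle q_k,\bv_r\rangle_T,
\end{equation*}
in the empirical norm. By \eqref{eq:gram}, the square matrix
$C=(C_{kr})_{k,r\in B}$ satisfies $C^{\top}C\to I$. Thus
$O:=C(C^{\top}C)^{-1/2}$ is defined and orthogonal for large $N,T$, and
$O-C\to0$.

\emph{Step 4: singular vectors.} Since $s_k\to\sigma>0$ for $k\in B$, Step~3
and \eqref{eq:approx} give in turn
\begin{align*}
\sum_{k\in B}O_{kr}\,p_k&=A\Bigl(\sum_{k\in B}O_{kr}\,q_k/s_k\Bigr)
=A\bigl(\bv_r/\sigma+o(1)\bigr)=\bu_r+o(1),\\
\sum_{k\in B}O_{kr}\,q_k&=A^{*}\Bigl(\sum_{k\in B}O_{kr}\,p_k/s_k\Bigr)
=A^{*}\bigl(\bu_r/\sigma+o(1)\bigr)=\bv_r+o(1),
\end{align*}
in the empirical norms. This is \eqref{eq:vectors}. If $\Gamma=\Gamma_0$, then
\eqref{eq:approx} is uniform over the entries, and by Cauchy--Schwarz
\begin{equation*}
\max_i\|(Ay)_i\|\le\|y\|_T\,\sup\|g\|,\qquad
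\max_t|(A^{*}x)_t|\le\|x\|_N\,\sup\|g\| .
\end{equation*}
The final $o(1)$ in each of the two lines is then uniform over the entries as
well.
\end{proof}

\section{Proofs for Section~\protect\ref{sect:inj}}
\label{app:inj}

\begin{proof}[Proof of Proposition~\protect\ref{prop:inj}]
Suppose that for every $n$ the bound \eqref{eq:lower} fails at some pair
$a_n,b_n\in K$, necessarily with $a_n\neq b_n$. Along a subsequence,
$a_n\to a\in K$, $b_n\to b\in K$, and the unit vectors
$\xi_n:=(a_n-b_n)/\|a_n-b_n\|$ converge to some $\xi\ne0$. By
Assumption~\ref{ass:smooth}, the difference quotients
\begin{equation*}
w_n:=\frac{g(a_n,\cdot)-g(b_n,\cdot)}{\|a_n-b_n\|}
=\int_0^1D_\alpha g\bigl(b_n+\tau(a_n-b_n),\cdot\bigr)\,\xi_n\,d\tau
\end{equation*}
then converge uniformly on $\Omega_\gamma$ to the continuous function
\begin{equation*}
w:=\begin{cases}
\bigl(g(a,\cdot)-g(b,\cdot)\bigr)/\|a-b\| & \text{if }a\ne b,\\
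D_\alpha g(a,\cdot)\,\xi & \text{if }a=b.
\end{cases}
\end{equation*}
By Assumption~\ref{ass:resp} in the first case and regularity in the second,
$w$ is not identically zero, so $\langle w,w\rangle_{\mathcal{H}_\gamma}>0$.

For each $r$ and all $n\ge r$, \eqref{eq:coef} and the failure of
\eqref{eq:lower} give
\begin{equation*}
\Bigl\|\int w_nv_r\,d\pi_\gamma\Bigr\|
=\sigma_r\frac{\|u_r(a_n)-u_r(b_n)\|}{\|a_n-b_n\|}\le\frac{\sigma_r}{n},
\end{equation*}
so $\int wv_r\,d\pi_\gamma=0$. Pairing \eqref{eq:svd} with $w$, we find that
\begin{equation*}
F(\alpha):=\langle g(\alpha,\cdot),w\rangle_{\mathcal{H}_\gamma}
=\sum_r\sigma_ru_r(\alpha)^{\top}\!\int wv_r\,d\pi_\gamma=0
\quad\text{in }L^2(\pi_\alpha).
\end{equation*}
Being continuous, $F$ vanishes on all of $\Omega_\alpha$. But then
\begin{equation*}
\langle w,w\rangle_{\mathcal{H}_\gamma}
=\lim\,\langle w_n,w\rangle_{\mathcal{H}_\gamma}
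=\lim\frac{F(a_n)-F(b_n)}{\|a_n-b_n\|}=0,
\end{equation*}
a contradiction. This proves \eqref{eq:lower}. For $R\ge n$, the coordinates of
$U_R$ include those of $U_n$, so $U_R$ is injective on $K$.

For $K\subseteq\Omega_\gamma$, take difference quotients in the second argument
of $g$. They have a nonzero limit point $w\in\mathcal{H}_\alpha$ as before. The
second identity in \eqref{eq:coef} gives
$\langle u_r,w\rangle_{\mathcal{H}_\alpha}=0$ for all $r$. Hence
$F(\gamma):=\langle g(\cdot,\gamma),w\rangle_{\mathcal{H}_\alpha}
=\sum_r\sigma_rv_r(\gamma)\langle u_r,w\rangle_{\mathcal{H}_\alpha}$ vanishes,
and the same contradiction follows.
\end{proof}

\begin{proof}[Proof of Theorem~\protect\ref{thm:main}]
(i) If $D_\alpha g(\alpha,\cdot)\xi\equiv0$ with $\xi\neq0$, then
$Du_r(\alpha)\xi=0$ for all $r$ by \eqref{eq:dcoef}, so $M_\alpha(\alpha)\xi=0$
and $\alpha\in Z_\alpha$. Thus every point outside $Z_\alpha$ is regular, and
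likewise for $Z_\gamma$. The complements of $Z_\alpha$ and $Z_\gamma$ are Borel
sets of probability one, so by inner regularity they contain compact sets of
probability at least $1-\delta$. Apply Proposition~\ref{prop:inj} to these two
sets and let $R(\delta)$ be the larger of the two integers.

(ii) By Assumption~\ref{ass:rank}, every point of either support is regular.
Apply Proposition~\ref{prop:inj} to $\Omega_\alpha$ and $\Omega_\gamma$ and let
$R^{*}$ be the larger of the two integers.

In both cases, increase the order if necessary so that it does not split a
block. A block rotation then acts on the truncations of that order by
invertible linear maps. It therefore preserves their injectivity, and with it
that of all longer truncations.

Finally, apply Lemma~\ref{lem:ident} to the arrays $\Gamma$ that identify
$\Gamma_0$. The vectors $p_k$ and $q_k$ are computed from $\Gamma$, and by
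\eqref{eq:vectors} they approximate the sampled singular functions up to a
block rotation. This identifies $(\lambda_i,f_t)$ as claimed.
\end{proof}

\setlength{\bibsep}{2pt}
\begin{thebibliography}{99}

\bibitem[Alberti et al.(2023)]{AAS}
Alberti, G.~S., \'A. Arroyo, and M. Santacesaria (2023).
Inverse problems on low-dimensional manifolds.
\emph{Nonlinearity} 36, 734--808. arXiv:2009.00574.

\bibitem[Alberti and Santacesaria(2022)]{AS}
Alberti, G.~S. and M. Santacesaria (2022).
Infinite-dimensional inverse problems with finite measurements.
\emph{Archive for Rational Mechanics and Analysis} 243, 1--31.
arXiv:1906.10028.

\bibitem[Anselone(1971)]{Anselone}
Anselone, P.~M. (1971).
\emph{Collectively Compact Operator Approximation Theory and Applications to
Integral Equations}. Prentice-Hall.

\bibitem[Bates(2014)]{Bates}
Bates, J. (2014).
The embedding dimension of Laplacian eigenfunction maps.
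\emph{Applied and Computational Harmonic Analysis} 37, 516--530.

\bibitem[Bourgeois(2013)]{Bourgeois}
Bourgeois, L. (2013).
A remark on Lipschitz stability for inverse problems.
\emph{Comptes Rendus Math\'ematique} 351, 187--190.

\bibitem[Broomhead and Kirby(2000)]{BK}
Broomhead, D.~S. and M. Kirby (2000).
A new approach to dimensionality reduction: Theory and algorithms.
\emph{SIAM Journal on Applied Mathematics} 60, 2114--2142.

\bibitem[Davis and Kahan(1970)]{DK}
Davis, C. and W.~M. Kahan (1970).
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis} 7, 1--46.

\bibitem[Freeman and Kristensen(2026)]{FK}
Freeman, H. and D. Kristensen (2026).
Identification and estimation in panel data models with nonparametric two-way
fixed effects. arXiv:2608.27155.

\bibitem[Freeman and Weidner(2023)]{FW}
Freeman, H. and M. Weidner (2023).
Linear panel regressions with two-way unobserved heterogeneity.
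\emph{Journal of Econometrics} 237, 105498.

\bibitem[Hirsch(1976)]{Hirsch}
Hirsch, M.~W. (1976).
\emph{Differential Topology}. Springer.

\bibitem[Koltchinskii and Gin\'e(2000)]{KG}
Koltchinskii, V. and E. Gin\'e (2000).
Random matrix approximation of spectra of integral operators.
\emph{Bernoulli} 6, 113--167.

\end{thebibliography}

\end{document}
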